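# A short proof of the stable decomposition for a nonoverlapping spectral additive Schwarz method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stable decomposition and condition number estimates for the preconditioner of Fabien, Liu and Sarkis. The setting is the symmetric interior penalty method with elementwise constant anisotropic coefficients and a sufficiently large penalty. One identity for quadratic forms, applied on each subdomain, bounds both ends of the spectrum. For the exact coarse solver with threshold $0<\eta<1$, the decomposition constant $2+3/\eta$ improves to $2/\eta$ and the condition number is below $4/\eta$. For the block diagonal stiffness variant with linear elements in two dimensions, the condition number is below $16/\eta$. Its decomposition constant is $3/\eta$ under the edge–corner coupling pattern, and $4/\eta$ on every mesh. For the block diagonal Schur complement variant, we show that the claimed independence of the coefficients fails, and that the full harmonic extension restores it.

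**Key words.** Additive Schwarz methods, spectral coarse spaces, discontinuous Galerkin, stable decomposition

## 1. Introduction

Discontinuous Galerkin (DG) discretizations of elliptic problems lead to large linear systems, whose conditioning worsens with the contrast and anisotropy of the coefficient. Two-level domain decomposition preconditioners are a standard remedy [10]. They can be made robust by building the coarse space from local generalized eigenvalue problems [6, 8].

The nonoverlapping spectral additive Schwarz (NOSAS) methods of Yu, Dryja and Sarkis [12] are of this type. They descend from the additive average Schwarz method [2]. Low-frequency interface modes are extended harmonically into each subdomain, and the remaining modes are extended by zero. Fabien, Liu and Sarkis [5] adapted the construction to interior penalty DG schemes. Their main result [5, Theorem 4.7] is a stable decomposition with constant $C_0^2=2+3/\eta$, where $\eta$ is the eigenvalue threshold. The proof diagonalizes the coarse form, compares it with the Schur complement, and estimates the interior components. Two further hypotheses of the abstract Schwarz theory then give the condition number bound $2\omega(2+3/\eta)$, with $\omega$ depending on the coarse solver.

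A second route is classical. For two subspaces with exact solvers, the extreme eigenvalues are determined by the angle between the subspaces [3]. Haase, Langer and Meyer [7] treated approximate harmonic extensions with inexact block solvers; see also [1]. Combined with the Schur complement comparison in [5], this theory already yields the interval $[1-\sqrt{1-\eta},\,1+\sqrt{1-\eta}]$ found below for the exact solver. It requires converting that comparison into an angle and the angle into eigenvalue bounds. An inexact coarse solver needs one more equivalence.

In this paper we avoid the Schur complement comparison, the angle and the abstract theory. Let $v$ be the zero extension of the high-frequency part of the trace of $u$. Every point on the line through $u$ and $v$ has the same high-frequency trace, and therefore obeys the same lower bound on its energy. Writing this bound at two points of the line gives the two ends of the spectrum, for exact and inexact coarse solvers alike.

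The ingredients are elementary and known. The diagonal form of the coarse energy appears in [5, Lemma 4.5], and we rederive it in one line. The expansion of the energy along a line is Stewart's identity from plane geometry. Testing an inequality on a rescaled vector is familiar from proofs that a nontrivial projection and its complement have equal norms [9]. Our contribution is their combination in Lemma 4.2 and Theorem 4.3.

Three coarse solvers are proposed in [5]. With a coercive penalty and elementwise constant coefficients, our results for them are as follows.

- For the exact solver we prove the theorem with smaller constants, for every polynomial degree in two and three dimensions.
- For the block diagonal stiffness solver, defined in [5] for linear elements in two dimensions, we improve the condition number bound on every mesh. We obtain $C_0^2\le 3/\eta$ under the edge–corner coupling pattern that underlies the analysis in [5]. Without that pattern we prove $4/\eta$, and we do not claim $2+3/\eta$.
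- For the block diagonal Schur complement solver, the statement is false for the operator as defined. We give a counterexample and prove a corrected statement.

Sections 2 and 3 define the scheme and the preconditioner. Section 4 contains the proof and its consequences. Section 5 gives the examples, and Section 6 concludes.

## 2. Preliminaries and notations

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a connected polygonal or polyhedral domain with a conforming simplicial mesh $\mathcal T_h$. We consider $-\nabla\cdot(\mathbf K\nabla u)=f$, with Dirichlet conditions on a nonempty union of boundary facets and Neumann conditions elsewhere. On each element $E$, the coefficient is a constant symmetric positive definite matrix $\mathbf K^E$. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite.

### 2.1. The DG scheme

Let $V_h$ be the space of discontinuous piecewise polynomials of degree $k\ge1$, with a Lagrange basis. We identify functions with their nodal vectors. For a facet $e$ of $E$ with outward normal $\mathbf n$, put $\delta_E=\mathbf n^T\mathbf K^E\mathbf n$. If $e$ is shared with $E'$, set

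$$
[v]=v|_E-v|_{E'},\qquad \omega_{E,e}=\frac{\delta_{E'}}{\delta_E+\delta_{E'}},\qquad
\sigma_{E,e}=\sigma k(k+d-1)\,\omega_{E,e}\,\delta_E\,\frac{|e|}{\min\{|E|,|E'|\}} .
$$

On a Dirichlet facet, set $[v]=v|_E$ and $\omega_{E,e}=1$, and replace the minimum by $|E|$. Neumann facets are omitted from all sums. The weighted symmetric interior penalty form of [5] (see also [4]) is the symmetric form $a=\sum_E a_E$, where

$$
a_E(v,v)=\int_E\mathbf K\nabla v\cdot\nabla v+\sum_{e\subset\partial E}\int_e\Big(\sigma_{E,e}[v]^2-2\omega_{E,e}(\mathbf K^E\nabla v|_E\cdot\mathbf n)[v]\Big).
\tag{2.1}
$$

We take $\sigma>(d+1)/d$ and recall the standard coercivity estimate. Put

$$
X_E^2=\int_E\mathbf K\nabla v\cdot\nabla v,\qquad Y_E^2=\sum_{e\subset\partial E}\int_e\sigma_{E,e}[v]^2,\qquad \|v\|_{DG}^2=\sum_E(X_E^2+Y_E^2).
$$

By [11], a polynomial $q$ of degree at most $k-1$ satisfies $\|q\|_{L^2(e)}^2\le\frac{k(k+d-1)}{d}\frac{|e|}{|E|}\|q\|_{L^2(E)}^2$. Since $(\mathbf K^E\nabla v\cdot\mathbf n)^2\le\delta_E\,\mathbf K^E\nabla v\cdot\nabla v$ and $\omega_{E,e}\le1$, it follows that

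$$
\|\omega_{E,e}\mathbf K^E\nabla v|_E\cdot\mathbf n\|_{L^2(e)}^2\le\frac{\sigma_{E,e}}{\sigma d}X_E^2 .
$$

An element has $d+1$ facets, so the flux terms in (2.1) are at most $2\gamma X_EY_E$ in absolute value, where $\gamma=\sqrt{(d+1)/(\sigma d)}<1$. Hence

$$
(1-\gamma)(X_E^2+Y_E^2)\le a_E(v,v)\le(1+\gamma)(X_E^2+Y_E^2).
\tag{2.2}
$$

In particular, each $a_E$ is positive semidefinite and the matrix $A$ of $a$ is positive definite.

### 2.2. Domain and DG space decomposition

Partition the mesh into subdomains $\Omega_1,\dots,\Omega_N$, with interfaces $\Gamma_i=\partial\Omega_i\setminus\partial\Omega$ and $\Gamma=\bigcup_i\Gamma_i$. An unknown is an *interface* unknown if it lies on an interface facet of its own element. Otherwise it is *interior*. Let $V_0$ be the space of interface vectors and $V_i$ the space of interior vectors of $\Omega_i$. The map $R_i^T:V_i\to V_h$ extends by zero.

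The form $a^{(i)}=\sum_{E\subset\Omega_i}a_E$ involves the interior unknowns of $\Omega_i$ and the unknowns on both sides of $\Gamma_i$. Let $W_i$ be the space of these local vectors $w=(w_\Gamma,w_I)$. The matrix of $a^{(i)}$ on $W_i$ and its Schur complement are

$$
A^{(i)}=\begin{bmatrix}A^{(i)}_{\Gamma\Gamma}&A^{(i)}_{\Gamma I}\\ A^{(i)}_{I\Gamma}&A^{(i)}_{II}\end{bmatrix}\ge0,\qquad
S^{(i)}=A^{(i)}_{\Gamma\Gamma}-A^{(i)}_{\Gamma I}(A^{(i)}_{II})^{-1}A^{(i)}_{I\Gamma}.
$$

The block $A_{II}^{(i)}$ is a principal submatrix of $A$, hence positive definite. We have $a=\sum_ia^{(i)}$, and the interior unknowns of $\Omega_i$ occur only in $a^{(i)}$. Section 4 uses only these algebraic properties and the semidefiniteness of the local forms, except where the DG norm is mentioned.

When one subdomain is fixed, we drop its index from the blocks and write $|w|^2=w^TA^{(i)}w$. The discrete harmonic extension of an interface vector $z$ is $\mathcal Hz=(z,-A_{II}^{-1}A_{I\Gamma}z)$. Completing the square gives

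$$
|w|^2=w_\Gamma^TSw_\Gamma+|w-\mathcal Hw_\Gamma|^2,\qquad w\in W_i.
\tag{2.3}
$$

### 2.3. Spectral coarse space

On each subdomain, choose a symmetric positive definite interface matrix $B=B^{(i)}$. The choices in [5] are $A_{\Gamma\Gamma}$, its block diagonal part $\widehat A_{\Gamma\Gamma}$, and the block diagonal part $\widehat S$ of $S$. For $d=2$ and $k=1$, the blocks group the unknowns by location: one block for each corner of $\Gamma_i$, and one for each edge of $\Gamma_i$ without its endpoints.

If $\Omega_i$ is connected through facets, then by (2.2) the null vectors of $A^{(i)}$ are constant. All three choices are then positive definite, provided there is an interior unknown and there are at least two blocks.

Consider the eigenpairs

$$
S\xi_j=\lambda_jB\xi_j,\qquad \xi_j^TB\xi_l=\delta_{jl},\qquad\lambda_j\ge0,
$$

and fix $0<\eta<1$. Let $Q$ have as columns the $\xi_j$ with $\lambda_j<\eta$, and let $\Pi=QQ^TB$ be the $B$-orthogonal projection onto their span. The coarse extension $R_0^T:V_0\to V_h$ keeps the interface values. On $W_i$ it is

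$$
z\longmapsto(z,-A_{II}^{-1}A_{I\Gamma}\Pi z)=\mathcal H\Pi z+(z-\Pi z,\,0).
\tag{2.4}
$$

## 3. Matrix formulation of the spectral coarse space

The coarse matrix $A_0$ is assembled from the local matrices

$$
A_0^{(i)}=B-BQDQ^TB,\qquad D=\operatorname{diag}(1-\lambda_j)_{\lambda_j<\eta}.
\tag{3.1}
$$

Formulas (2.4) and (3.1) agree with the coarse system in [5, equation (3.1)], which we follow where other displays in that paper differ by a sign or a factor. Put $a_0(u_0,u_0)=u_0^TA_0u_0$ and $a_i(u_i,u_i)=u_i^TA_{II}^{(i)}u_i$ for $i\ge1$. The preconditioner is

$$
M^{-1}=R_0^TA_0^{-1}R_0+\sum_{i=1}^NR_i^T(A_{II}^{(i)})^{-1}R_i .
\tag{3.2}
$$

Invertibility of $A_0$ will follow from Theorem 4.3.

The matrix $T=[R_0^T,\dots,R_N^T]$ is square and block triangular, with identity diagonal blocks. Thus every $u\in V_h$ has exactly one decomposition

$$
u=\sum_{i=0}^NR_i^Tu_i,\qquad u_i\in V_i,
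\tag{3.3}
$$

and $u_0$ is the interface part of $u$.

## 4. Theoretical results

The coarse solver enters the analysis through one number.

**Assumption 4.1.** There is $\theta\ge1$ such that $A^{(i)}_{\Gamma\Gamma}\le\theta B^{(i)}$ for every $i$.

For the exact solver $B=A_{\Gamma\Gamma}$, this holds with $\theta=1$. Let

$$
\mu_\pm=\tfrac12\Big(1+\theta\pm\sqrt{(1+\theta)^2-4\eta}\Big)
$$

be the roots of $\mu^2-(1+\theta)\mu+\eta$. This polynomial is positive at $0$ and negative at $1$. Its roots have sum $1+\theta$ and product $\eta$, so

$$
0<\mu_-<1<\mu_+<1+\theta,\qquad \frac1{\mu_-}=\frac{\mu_+}{\eta}.
\tag{4.1}
$$

### 4.1. Stable decomposition

Decompose $u$ as in (3.3) and fix a subdomain. Denote the restriction of $u$ to $W_i$ again by $u$, and expand its trace as $u_\Gamma=\sum_jc_j\xi_j$. Define

$$
v=\Big(\sum_{\lambda_j\ge\eta}c_j\xi_j,\ 0\Big),\qquad
\beta=\sum_{\lambda_j\ge\eta}c_j^2,\qquad
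m=u_\Gamma^TA_0^{(i)}u_\Gamma+a_i(u_i,u_i).
$$

Summed over the subdomains, $|u|^2$ gives $a(u,u)$ and $m$ gives $\sum_{i=0}^Na_i(u_i,u_i)$.

**Lemma 4.2.** *We have $m=|u-v|^2+\beta$.*

*Proof.* By (2.4) and (3.3), $u-v=\mathcal H\Pi u_\Gamma+(0,u_i)$. Hence (2.3) and (3.1) give, respectively,

$$
|u-v|^2=\sum_{\lambda_j<\eta}\lambda_jc_j^2+a_i(u_i,u_i),\qquad
u_\Gamma^TA_0^{(i)}u_\Gamma=\sum_jc_j^2-\sum_{\lambda_j<\eta}(1-\lambda_j)c_j^2=\sum_{\lambda_j<\eta}\lambda_jc_j^2+\beta.\qquad\square
$$

**Theorem 4.3 (Stable decomposition).** *Under Assumption 4.1, the decomposition (3.3) of every $u\in V_h$ satisfies*

$$
\mu_-\sum_{i=0}^Na_i(u_i,u_i)\ \le\ a(u,u)\ \le\ \mu_+\sum_{i=0}^Na_i(u_i,u_i).
\tag{4.2}
$$

*In particular, it is stable with constant $C_0^2=1/\mu_-<(1+\theta)/\eta$.*

*Proof.* Fix a subdomain, let $\mu$ be either root, and put $w=(1-\mu)u+\mu v$. For $\lambda_j\ge\eta$, the coefficient of $\xi_j$ in $w_\Gamma$ is still $c_j$. So (2.3) gives $|w|^2\ge\eta\beta$. Assumption 4.1 gives $|v|^2\le\theta\beta$. Expanding $|w|^2$ and using Lemma 4.2,

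$$
\begin{aligned}
\eta\beta\le|w|^2&=(1-\mu)|u|^2+\mu|v|^2-\mu(1-\mu)|u-v|^2\\
&\le(1-\mu)\big(|u|^2-\mu m\big)+\mu(1+\theta-\mu)\beta .
\end{aligned}
$$

Since $\mu(1+\theta-\mu)=\eta$, the terms in $\beta$ cancel, and $(1-\mu)(|u|^2-\mu m)\ge0$. As $\mu_-<1<\mu_+$, this says that $\mu_-m\le|u|^2\le\mu_+m$. Sum over the subdomains. $\square$

**Corollary 4.4 (Condition number estimate).** *Under Assumption 4.1, the spectrum of $M^{-1}A$ lies in $[\mu_-,\mu_+]$, and*

$$
\kappa(M^{-1}A)\le\frac{\mu_+^2}{\eta}<\frac{(1+\theta)^2}{\eta}.
$$

*Proof.* The upper bound in (4.2), applied to $u=R_0^Tu_0$, shows that $A_0$ is positive definite. Formula (3.2) reads $M^{-1}=T\operatorname{diag}(A_0,A_{II}^{(1)},\dots,A_{II}^{(N)})^{-1}T^T$. Therefore $u^TMu=\sum_{i=0}^Na_i(u_i,u_i)$, and (4.2) bounds the Rayleigh quotient. Now use (4.1). $\square$

For the exact solver this gives $C_0^2<2/\eta$ and $\kappa<4/\eta$, which proves the theorem of [5] with smaller constants. Neither bound depends on $\mathbf K$, the mesh size $h$, the subdomain size $H$, or $N$, except through the choice of $\eta$.

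### 4.2. Block diagonal coarse solvers

For the other two choices of $B$, we use the Cauchy–Schwarz inequality in the form

$$
(z_1+\dots+z_r)^TX(z_1+\dots+z_r)\le r\sum_{l=1}^rz_l^TXz_l,\qquad X\ge0.
\tag{4.3}
$$

**The choice $B=\widehat A_{\Gamma\Gamma}$.** Let $d=2$ and $k=1$. The form $a_E$ involves only unknowns located at the three vertices of $E$, and these belong to at most three blocks. Apply (4.3) to each $a_E$ and sum over $E\subset\Omega_i$. This gives $\theta=3$ on every mesh.

We say that $A_{\Gamma\Gamma}$ has the *edge–corner pattern* if its nonzero off-diagonal blocks only join edges to corners. This is the pattern behind the count of two off-diagonal blocks per row in [5], in which an edge is coupled to its two corners and a corner to its two edges. It can fail, for instance when a triangle has two sides on $\Gamma_i$. When it holds, split an interface vector into its edge part and its corner part. Then (4.3) gives $\theta=2$.

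**The choice $B=\widehat S$.** Let $\nu$ be the largest number of blocks of a subdomain. By (4.3), $S\le\nu\widehat S$, so $\lambda_j\le\nu$. This controls the harmonic extension of the high modes, whereas (2.4) extends them by zero. Proposition 5.3 shows that robustness is indeed lost. It is restored by using the harmonic extension for all modes, at the cost of one additional Dirichlet solve per subdomain in each application.

**Proposition 4.5.** *Let $B=\widehat S$. Keep the coarse matrix (3.1), and replace (2.4) by $z\mapsto\mathcal Hz$. Then $C_0^2=1/\eta$ is a stable decomposition constant, and $\kappa(M^{-1}A)\le\nu/\eta$.*

*Proof.* Now $u=\mathcal Hu_\Gamma+(0,u_i)$ on $W_i$, so

$$
|u|^2=\sum_j\lambda_jc_j^2+a_i(u_i,u_i),\qquad m=\sum_{\lambda_j<\eta}\lambda_jc_j^2+\sum_{\lambda_j\ge\eta}c_j^2+a_i(u_i,u_i).
$$

Termwise, $\eta m\le|u|^2\le\nu m$. Sum over the subdomains and argue as in Corollary 4.4. $\square$

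The table collects the bounds. In every row, the decomposition constant stated in [5] is $2+3/\eta$.

| $B$ | Setting | $C_0^2$ | $\kappa$ | $\kappa$ stated in [5] |
|---|---|---|---|---|
| $A_{\Gamma\Gamma}$ | $d=2,3$, any $k$ | $2/\eta$ | $4/\eta$ | $4+6/\eta$ |
| $\widehat A_{\Gamma\Gamma}$ | edge–corner pattern | $3/\eta$ | $9/\eta$ | $12+18/\eta$ |
| $\widehat A_{\Gamma\Gamma}$ | $d=2$, $k=1$, any mesh | $4/\eta$ | $16/\eta$ | $12+18/\eta$ |
| $\widehat S$ | modified as in Proposition 4.5 | $1/\eta$ | $\nu/\eta$ | $2\nu(2+3/\eta)$ |

**Remark 4.6 (The Galerkin form and the DG norm).** The two terms on the right of (2.4) are $a^{(i)}$-orthogonal, because $(\Pi z)^TS(z-\Pi z)=0$. The local Galerkin energy of $R_0^Tu_0$ is therefore $\sum_{\lambda_j<\eta}\lambda_jc_j^2+|v|^2$. This is the energy of $A_0^{(i)}$ with $\beta$ replaced by $|v|^2$, and there are three consequences.

First, $A_0=R_0AR_0^T$ for the exact solver. The proof of [5, Theorem 4.7] uses this identity, which generally fails for the other two choices.

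Second, if $R_0AR_0^T$ is used as the coarse matrix for a general $B$, the proof of Theorem 4.3 still applies. Replace $\beta$ by $|v|^2$ and $(\theta,\eta)$ by $(1,\eta/\theta)$.

Third, $a(R_0^Tu_0,R_0^Tu_0)\le\theta a_0(u_0,u_0)$. With (2.2) and (4.2), this gives stability in the DG norm:

$$
\sum_{i=0}^N\|R_i^Tu_i\|_{DG}^2\le\frac{1+\gamma}{1-\gamma}\,\frac{\theta}{\mu_-}\,\|u\|_{DG}^2 .
$$

## 5. Analytical examples

The examples below describe the limits of the estimates. They are not used in the proofs above.

### 5.1. Sharpness at the matrix level

**Example 5.1.** Take one interface unknown, one interior unknown, $B=1$, and

$$
A=\begin{bmatrix}\theta&\sqrt{\theta-\eta}\\ \sqrt{\theta-\eta}&1\end{bmatrix}.
$$

Then $S=\eta$, no mode is retained, and $M=I$. The eigenvalues of $A$ are exactly $\mu_\pm$. So (4.2) cannot be improved using only the algebraic hypotheses of Section 4.

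**Example 5.2.** Take three interface blocks of size one and one interior unknown. With $\mathbf 1=(1,1,1)^T$, let

$$
A_{\Gamma\Gamma}=\eta I+(1-\eta)\mathbf 1\mathbf 1^T,\qquad A_{\Gamma I}=\sqrt{1-\eta}\,\mathbf 1,\qquad A_{II}=1.
$$

Then $S=\eta I$, $B=\widehat A_{\Gamma\Gamma}=I$, and $M=I$. For $u=\mathcal H\mathbf 1$ we find $u^TMu/u^TAu=4/\eta-3$, which exceeds $2+3/\eta$ when $\eta<1/5$. Thus the constant $2+3/\eta$ does not follow merely from having two off-diagonal blocks per row. We do not claim that this matrix arises from (2.1).

### 5.2. Case of $B=\widehat S$

The next example is an actual DG problem. Let $d=2$ and $k=1$, and fix the mesh, the partition, $\sigma>3/2$, and any $\eta\in(0,1)$. Let $E\subset\Omega_1$ be a triangle with no side on $\partial\Omega$ and exactly one side on $\Gamma$. Suppose that its two interface unknowns lie in the same block, as happens in the middle of a subdomain edge. Put $\mathbf K=\rho I$ on $E$ and $\mathbf K=I$ elsewhere, with $\rho\ge1$.

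**Proposition 5.3.** *In this setting, use $B=\widehat S$ and the extension (2.4). There is $c>0$ such that, for all large $\rho$, every stable decomposition constant satisfies $C_0^2\ge c\rho$, and $\kappa(M^{-1}A)\ge c\rho$.*

*Proof.* The positive constants $c$ and $C$ do not depend on $\rho$. Unindexed local matrices belong to $\Omega_1$. Each penalty $\sigma_{E',e}$ lies between its value at $\rho=1$ and twice that value. Hence (2.2) gives

$$
a^{(1)}(1_E,1_E)\le C,\qquad A^{(i)}\le CI\quad(i\ne1),\qquad A^{(1)}(\rho)\ge cA^{(1)}(1),
$$

where $1_E$ is the indicator function of $E$. The last inequality passes to Schur complements by (2.3), and then to their diagonal blocks. Thus $B\ge cI$.

We first find a discarded mode that is not small on $E$. Let $t$ be the coordinate vector of one interface unknown of $E$, and put $t_j=t^T\xi_j$. The vector $x=B^{-1}t=\sum_jt_j\xi_j$ is supported in one block, so $x^TSx=x^TBx$. Since $\lambda_j\le\nu$,

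$$
\sum_jt_j^2=\sum_j\lambda_jt_j^2\le\eta\sum_jt_j^2+\nu\sum_{\lambda_j\ge\eta}t_j^2 .
\tag{5.1}
$$

The trace $z$ of $1_E$ is also supported in one block, so $z^TBz=z^TSz\le a^{(1)}(1_E,1_E)\le C$. By Cauchy–Schwarz,

$$
1=(t^Tz)^2=(x^TBz)^2\le C\sum_jt_j^2 .
$$

The number of modes is fixed. So (5.1) yields an index $j$ with $\lambda_j\ge\eta$ and $t_j^2\ge c$.

Let $u\in V_h$ equal $\mathcal H\xi_j$ on $W_1$ and vanish at all other unknowns. Then $a^{(1)}(u,u)=\lambda_j\le\nu$. The other subdomains contribute at most $C\xi_j^T\xi_j\le C$, because $B\ge cI$. Hence $a(u,u)\le C$.

Since $\Pi\xi_j=0$, the coarse component of $u$ on $W_1$ is $v=(\xi_j,0)$. On $E$, the function $v$ equals $t_j$ at one vertex and $0$ at another. So (2.2) gives $|v|^2\ge c\rho$, and (2.3) gives

$$
a_1(u_1,u_1)=|v-\mathcal H\xi_j|^2=|v|^2-\lambda_j\ge c\rho-\nu .
$$

The decomposition (3.3) is unique, so $C_0^2\ge c\rho$ and $\lambda_{\min}(M^{-1}A)\le C/\rho$ for large $\rho$. Interior functions satisfy $u^TMu=u^TAu$, so $\lambda_{\max}(M^{-1}A)\ge1$. $\square$

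The large term is a local one, so changing the coarse matrix alone cannot remove it. The proposition concerns the operator defined in [5]. It makes no statement about the computations reported there, which use other coefficients.

## 6. Conclusions

The stable decomposition and the condition number estimate for the NOSAS preconditioner follow from one local inequality, evaluated at the two roots of a quadratic. The argument covers the exact coarse solver and the block diagonal stiffness solver together. Its bounds are attained under the stated algebraic hypotheses. The block diagonal Schur complement solver is not robust with the truncated extension, and it becomes robust with the full harmonic extension. We have not determined whether the constant $4/\eta$ for the block diagonal stiffness solver can be lowered for DG matrices without the edge–corner pattern.
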